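# A Short Proof of Stable Blind Spikes Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

AtomicLift estimates spikes from low-pass data when the point spread function is known only to lie in a given subspace. We give a short proof of Chi's localization theorem for this method under bounded noise, for spikes separated by $2/f_c$ and a subspace with independent, isotropic and incoherent rows. The proof uses no random dual certificate, and its interpolation estimates can be checked by hand. With $K$ spikes, noise level $\epsilon$ and a sufficiently large cut-off $f_c$, the errors are $O(\sqrt K\epsilon)$ with high probability for coefficients of unit-norm atoms, and hence $O(\epsilon)$ for the physical amplitudes. The original statement omits the factor $\sqrt K$. We show that, in its normalization, none of its three bounds holds with a constant independent of $K$.

***Index Terms*—** blind spikes deconvolution, atomic norm, Hermite interpolation, restricted eigenvalue

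## 1. Introduction

In blind spikes deconvolution, one observes the frequencies up to $f_c$ of $K$ point sources blurred by an unknown kernel, and asks where the sources are. If the kernel lies in a known subspace of dimension $L$, the data are linear in a lifted matrix. AtomicLift [2] estimates this matrix by atomic norm minimization. Chi [1, Theorem 1] states that the resulting localization errors are proportional to the noise level. The proof is omitted there, and [2] treats only the noiseless case in its analysis.

The established route to such a result has three layers. Candès and Fernandez-Granda [3] construct an interpolating polynomial from numerical bounds on the squared Fejér kernel. Chi [2] builds a random vector-valued version by inverting a random $2KL\times2KL$ system and controlling the resulting polynomial. Fernandez-Granda [4] obtains localization from such polynomials, using an additional one for each spike. Related dual analyses cover blind denoising under Gaussian noise [5] and general random features [6].

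In this paper, we separate the geometry from the randomness. Whatever the subspace, the error $H$ of AtomicLift satisfies
$$\|H\|_{\mathcal A}\lesssim\sqrt K\,\|H\|_{\mathrm F}.$$
A single concentration estimate, which does not involve the spikes, shows that the measurements nearly preserve the norm of every such matrix. So only deterministic interpolation is needed, and we do it with two elementary kernels. The only outside tools in the proof are Bernstein's polynomial inequality and the matrix Bernstein inequality.

Several ideas are borrowed. Hermite interpolation by translates of a kernel comes from [3], and its use for localization comes from [4]. Our Lemma 2 condenses a Taylor expansion argument of Tang, Bhaskar and Recht [7, Lemmas 1 and 2]. Transferring a cone inequality between entrywise close Gram matrices is standard for the Lasso [8], and descent cones for atomic norms appear in [9]. The grid argument in Lemma 3 follows [10]. Our contribution is the combination of these ideas, the short proof of Lemma 1, and the counterexamples.

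Section 2 recalls the model, and Section 3 states the guarantee and compares it with [1]. Section 4 contains the complete proof. Section 5, which the proof does not use, explains why the statement in [1] needs a correction. We conclude in Section 6. We write $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ for the transpose, conjugate and conjugate transpose, and $\langle Z,Y\rangle=\operatorname{Tr}(Y^HZ)$. An unmarked norm is Euclidean for vectors and spectral for matrices.

## 2. Backgrounds

Let $f_c\ge2$ be an integer, let $N=2f_c+1$, and put
$$c(\tau)=N^{-1/2}\big(e^{-i2\pi n\tau}\big)_{n=-f_c}^{f_c}.$$
The spikes have locations $\tau_1,\dots,\tau_K\in\mathbb R/\mathbb Z$ and nonzero amplitudes $a_k\in\mathbb C$. The Fourier samples of the point spread function are $b_n^Th$, where $b_n\in\mathbb C^L$ is known and $h$ is an unknown unit vector. With $\tilde a_k=\sqrt N a_k$, the lifted model is
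$$y=\mathcal X(Z^\star)+w,\qquad Z^\star=\sum_{k=1}^K\tilde a_k\,c(\tau_k)h^T,\qquad \mathcal X(Z)_n=e_n^TZb_n,$$
where $\|w\|\le\epsilon$. The atomic norm on $\mathbb C^{N\times L}$ is
$$\|Z\|_{\mathcal A}=\min\Big\{\sum_j\|d_j\|:\ Z=\sum_jc(t_j)d_j^T\Big\},$$
with the minimum taken over finite sums. A sum that attains it is an *atomic decomposition*. The dual norm is $\|Y\|_{\mathcal A}^*=\max_\tau\|Y^Hc(\tau)\|$.

## 3. AtomicLift with Bounded Noise

### 3.1. Spike localization

AtomicLift returns
$$\hat Z\in\operatorname*{argmin}_Z\|Z\|_{\mathcal A}\quad\text{s.t.}\quad\|y-\mathcal X(Z)\|\le\epsilon .\tag{1}$$
The estimated spikes are read from an atomic decomposition $\hat Z=\sum_jc(\hat\tau_j)\hat d_j^T$. In [1], such a decomposition is computed from the peaks of a dual polynomial. Our result covers every atomic decomposition, however it is found.

### 3.2. Performance guarantee

Let $\Delta$ be the smallest wrap-around distance between two spikes. Set $T_k=\{\tau:|\tau-\tau_k|\le0.1649/f_c\}$, and let $T_{\rm far}$ be the complement of $\bigcup_kT_k$. As in [1], the $b_n$ are independent copies of a random vector $b$ with two properties:

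- *Isotropy:* $\mathbb E\,bb^H=I_L$.
- *Incoherence:* every entry of $b$ has squared modulus at most $\mu$.

Together these force $\mu\ge1$.

**Theorem 1.** *There are numerical constants $C,C'$ with the following property. Let $0<\delta<1$ and*
$$f_c\ge C\mu K^2L\log(f_c/\delta).\tag{2}$$
*With probability at least $1-\delta$, the following holds simultaneously for all $K$-spike signals with $\Delta\ge2/f_c$, all unit vectors $h$, and all $\epsilon\ge0$ and $\|w\|\le\epsilon$. Every solution of (1) satisfies $\|\hat Z-Z^\star\|_{\mathrm F}\le3\epsilon$, and each of its atomic decompositions satisfies*
$$\sum_{k=1}^K\Big\|\tilde a_kh-\sum_{\hat\tau_j\in T_k}\hat d_j\Big\|\le C'\sqrt K\,\epsilon,\tag{3a}$$
$$\sum_{k=1}^K\sum_{\hat\tau_j\in T_k}\|\hat d_j\|\,f_c^2(\hat\tau_j-\tau_k)^2\le C'\sqrt K\,\epsilon,\tag{3b}$$
$$\sum_{\hat\tau_j\in T_{\rm far}}\|\hat d_j\|\le C'\sqrt K\,\epsilon.\tag{3c}$$

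The theorem in [1] assumes $f_c\ge C\mu K^2L^2\log^2(f_c/\delta)$, which implies (2) after adjusting $C$, and it asserts probability $1-K\delta$. A condition of the same order as (2) appears in [5]. The three quantities bounded in [1] are
$$\Big|\tilde a_k-\Big(\sum_{\hat\tau_j\in T_k}\hat d_j\Big)^Th^*\Big|,\qquad \sum_{\hat\tau_j\in T_k}\|\hat d_j\|f_c^2(\hat\tau_j-\tau_k)^2,\qquad \sum_{\hat\tau_j\in T_{\rm far}}\|\hat d_j\|.\tag{4}$$
They are at most the left sides of (3a), (3b) and (3c), respectively.

One point differs. In [1], each quantity in (4) is claimed to be at most a numerical constant times $\epsilon$. **If the constant is independent of $K$, all three claims are false**, as Section 5 shows. Theorem 1 proves both natural repairs:

- The bounds hold as printed if the constants are allowed to be $C'\sqrt K$.
- They hold with numerical constants for the physical amplitudes $a_k$ and $\hat d_j/\sqrt N$, which is the normalization of the theorem in [4] that inspired [1]. Indeed, dividing (3) by $\sqrt N$ gives $C'\sqrt{K/N}\,\epsilon\le C'\epsilon$.

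## 4. Proof of Theorem 1

We use the coordinate $x=2f_c\tau$ and write $D=\pi^{-1}d/dx$. The true and estimated locations become $x_k$ and $\hat x_j$. Extended with period $2f_c$, the $x_k$ form a set $\Lambda\subset\mathbb R$ whose points are at least $4$ apart. Put
$$\omega(x)=\min\{1,\operatorname{dist}(x,\Lambda)^2\}.$$
The set $T_k$ becomes $|x-x_k|\le0.3298$. Thus $\omega=4f_c^2(\tau-\tau_k)^2$ on $T_k$, and $\omega\ge1/10$ on $T_{\rm far}$.

Let $\mathcal P$ be the space of $\mathbb C^L$-valued trigonometric polynomials of degree at most $f_c$ in $\tau$. Each has the form $P(x)=Y_P^Tc(\tau)^*$ for a unique $Y_P\in\mathbb C^{N\times L}$, and
$$\langle c(\tau)d^T,Y_P\rangle=P(x)^Hd,\qquad \|Y_P\|_{\mathcal A}^*=\|P\|_\infty,\qquad \|Y_P\|_{\mathrm F}^2=\frac N{2f_c}\int_0^{2f_c}\|P\|^2\,dx .\tag{5}$$
Bernstein's polynomial inequality says that $\|DP\|_\infty\le\|P\|_\infty$. It holds for vector or matrix coefficients, by applying the scalar inequality to linear functionals of $P$.

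### 4.1. Interpolation

**Lemma 1.** *Let $\Delta\ge2/f_c$, and let $v_k,v_k'\in\mathbb C^L$ have norm at most $1$. There is $P\in\mathcal P$ with*
$$P(x_k)=v_k,\qquad DP(x_k)=v_k',\qquad\|P\|_\infty\le8,\qquad\|Y_P\|_{\mathrm F}\le A\sqrt K,$$
*where $A\ge1$ is a numerical constant. If all $v_k'=0$, then also $\|P(x)\|\le1-\omega(x)/25$ for every $x$.*

*Proof.* **The kernels.** Take the Fourier transform of the Hann window and an odd companion:
$$F(x)=\frac{\sin\pi x}{\pi x(1-x^2)}=\int_0^1(1+\cos\pi\xi)\cos(\pi\xi x)\,d\xi,$$
$$G(x)=\frac{\sin\pi x}{1-x^2}=\pi\int_0^1\sin(\pi\xi)\sin(\pi\xi x)\,d\xi .$$
Both are integrable, with spectrum in $[-\frac12,\frac12]$. We have $F(0)=DG(0)=1$ and $DF(0)=G(0)=0$. The integrals give
$$|G|\le2,\qquad |D^2F|+|D^2G|\le\Big(\frac13-\frac2{\pi^2}\Big)+\Big(1-\frac4{\pi^2}\Big)<\frac34 .\tag{6}$$
For $|x|\le2$, Euler's product $F(x)=\prod_{m\ge2}(1-x^2/m^2)$ shows that $F$ is a nonnegative, decreasing, convex function of $x^2$. Since $F(1)=1/2$, and $|F(x)|\le1/(6\pi)$ for $|x|\ge2$,
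$$|F(x)|\le1-\tfrac12\min\{1,x^2\}\qquad(x\in\mathbb R).\tag{7}$$

**Their tails.** For any $x$, list $\Lambda$ as $\lambda_0,\lambda_1,\dots$ in order of distance from $x$. Separation gives $|x-\lambda_m|\ge2m$, so
$$\sum_{m\ge1}|G(x-\lambda_m)|\le\sum_{m\ge1}\frac1{4m^2-1}=\frac12,\qquad\sum_{m\ge1}|F(x-\lambda_m)|\le\frac1{4\pi}.\tag{8}$$

Near a node we also need two derivatives. For $t\ge3$, let $q(t)$ be $1/(t^2-1)$ or $1/(t^3-t)$. Logarithmic differentiation gives $0\le-q'/q\le\frac12+\frac13+\frac14<\frac{3\pi}8$ and $0\le q''/q\le2(q'/q)^2$. Hence $|Dq|\le\frac38q$ and $0\le D^2q\le q$. Now
$$D(q\sin\pi t)=q\cos\pi t+Dq\sin\pi t,\qquad D^2(q\sin\pi t)=(D^2q-q)\sin\pi t+2Dq\cos\pi t .$$
By Cauchy–Schwarz, $|D^l(q\sin\pi t)|\le\frac54q$ for $l=0,1,2$.

If $\lambda\in\Lambda$ and $|x-\lambda|\le1$, the $m$th nodes to the right and left of $\lambda$ are at distances at least $4m\mp(x-\lambda)$ from $x$. By convexity,
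$$\sum_{\lambda'\ne\lambda}\frac1{(x-\lambda')^2-1}\le\sum_{t=3,5,7,\dots}\frac1{t^2-1}=\frac14 .$$
Therefore, for such $x$ and $l=0,1,2$,
$$\sum_{\lambda'\ne\lambda}|D^lF(x-\lambda')|\le\frac5{48\pi}<\frac1{30},\qquad\sum_{\lambda'\ne\lambda}|D^lG(x-\lambda')|\le\frac5{16}<\frac13 .\tag{9}$$

**The interpolant.** Extend the data periodically to $\Lambda$. For periodic coefficients $\alpha_\lambda,\beta_\lambda\in\mathbb C^L$, set
$$P(x)=\sum_{\lambda\in\Lambda}\big(\alpha_\lambda F(x-\lambda)+\beta_\lambda G(x-\lambda)\big).$$
Poisson summation gives $P\in\mathcal P$. Let $R_\lambda$ be this sum with the term at $\lambda$ removed. The interpolation conditions are
$$\alpha_\lambda=v_\lambda-R_\lambda(\lambda),\qquad\beta_\lambda=v'_\lambda-DR_\lambda(\lambda).\tag{10}$$
By (9), the right side is a contraction in the maximum norm, with constant $\frac1{30}+\frac13<\frac12$. So (10) has a solution whose coefficients have norm at most $2$.

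Now (6)–(8) give $\|P\|_\infty\le8$. Also $\int_0^{2f_c}\|P\|\le2K\int_{\mathbb R}(|F|+|G|)$. These two bounds and (5) give $\|Y_P\|_{\mathrm F}\le A\sqrt K$.

**The case $v'=0$.** Let $\rho$ be the maximum of $\|D^lR_\lambda(x)\|$ over $\lambda\in\Lambda$, $l\le2$ and $|x-\lambda|\le1$. By (10), $\|\alpha_\lambda-v_\lambda\|\le\rho$ and $\|\beta_\lambda\|\le\rho$. Then (9) gives $\rho\le(1+\rho)/30+\rho/3$, that is, $\rho\le1/19$.

On $|x-\lambda|\le1$, the function $P(x)-v_\lambda F(x-\lambda)$ has a double zero at $\lambda$. By (6), its image under $D^2$ has norm at most $\frac34\rho+\rho\le\frac7{76}$. Taylor's formula and (7) give
$$\|P(x)\|\le1-\Big(\frac12-\frac{7\pi^2}{152}\Big)(x-\lambda)^2\le1-\frac{\omega(x)}{25}.$$
If instead $\operatorname{dist}(x,\Lambda)\ge1$, then (6)–(8) give
$$\|P(x)\|\le\frac{20}{19}\Big(\frac12+\frac1{4\pi}\Big)+\frac1{19}\Big(2+\frac12\Big)<\frac34 .\qquad\blacksquare$$

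### 4.2. A deterministic error bound

**Lemma 2.** *Let $\Delta\ge2/f_c$. Suppose that $\hat Z=\sum_jc(\hat\tau_j)\hat d_j^T$ with $\sum_j\|\hat d_j\|\le\sum_k|\tilde a_k|$, and put $H=\hat Z-Z^\star$. Then $\|H\|_{\mathcal A}$ and the left sides of (3a)–(3c) are each at most $A_0\sqrt K\|H\|_{\mathrm F}$, where $A_0\ge1$ is a numerical constant.*

*Proof.* For a function $\varphi$ from the circle to $\mathbb C^L$, define
$$\Gamma(\varphi)=\sum_j\varphi(\hat x_j)^H\hat d_j-\sum_k\tilde a_k\,\varphi(x_k)^Hh .$$
Also let $E=\sum_j\omega(\hat x_j)\|\hat d_j\|$. By (5), $\Gamma(P)=\langle H,Y_P\rangle$ for $P\in\mathcal P$. Hence every interpolant from Lemma 1 satisfies $|\Gamma(P)|\le A\sqrt K\|H\|_{\mathrm F}$.

First interpolate $v_k=\tilde a_kh/|\tilde a_k|$ and $v_k'=0$. Then
$$\operatorname{Re}\Gamma(P)\le\sum_j\|\hat d_j\|-\frac E{25}-\sum_k|\tilde a_k|\le-\frac E{25}.$$
Thus $E\le25A\sqrt K\|H\|_{\mathrm F}$, which bounds the left sides of (3b) and (3c).

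Next, let $\varphi$ satisfy $\|\varphi\|\le1$ everywhere and be $C^2$ on each $T_k$, with $\|D\varphi\|\le1$ and $\|D^2\varphi\|\le1$ there. Let $P$ interpolate $\varphi$ and $D\varphi$ at the $x_k$. Bernstein's inequality gives $\|D^2P\|_\infty\le8$, so Taylor's formula gives $\|\varphi-P\|\le\frac92\pi^2\omega$ on each $T_k$. On $T_{\rm far}$ we have $\|\varphi-P\|\le9\le90\,\omega$. So $\|\varphi-P\|\le90\,\omega$ everywhere, and
$$|\Gamma(\varphi)|\le|\Gamma(P)|+90E\le A_0\sqrt K\|H\|_{\mathrm F},\qquad A_0=2251A .$$

We apply this twice. Taking $\varphi$ to be a suitable constant unit vector on each $T_k$, and zero elsewhere, bounds the left side of (3a). By Bernstein's inequality, every $\varphi\in\mathcal P$ with $\|\varphi\|_\infty\le1$ is also allowed. By (5) and duality, the supremum of $|\Gamma(\varphi)|$ over these is $\|H\|_{\mathcal A}$. $\blacksquare$

### 4.3. The random subspace

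We use the matrix Bernstein inequality [11, Theorem 1.6]. Let $S_n$ be independent, mean-zero $L\times L$ matrices with $\|S_n\|\le R$. If $\sum_n\mathbb ES_nS_n^H$ and $\sum_n\mathbb ES_n^HS_n$ have norm at most $V$, then
$$\mathbb P\Big(\Big\|\sum_nS_n\Big\|\ge u\Big)\le2L\exp\Big(-\frac{u^2/2}{V+Ru/3}\Big).$$

**Lemma 3.** *Let $0<s\le1$. With probability at least $1-14f_cL\exp(-Ns^2/(3\mu L))$,*
$$\big|\|\mathcal X(Z)\|^2-\|Z\|_{\mathrm F}^2\big|\le2s\|Z\|_{\mathcal A}^2\qquad\text{for all }Z .$$

*Proof.* Put $W_n=b_n^*b_n^T-I_L$ and $M(t)=\frac1N\sum_ne^{-i2\pi nt}W_n$, and let $\eta=\max_t\|M(t)\|$. For an atomic decomposition $Z=\sum_jc(t_j)d_j^T$,
$$\big|\|\mathcal X(Z)\|^2-\|Z\|_{\mathrm F}^2\big|=\Big|\sum_{j,l}d_l^HM(t_j-t_l)d_j\Big|\le\eta\|Z\|_{\mathcal A}^2 .$$

Isotropy and $\|b_n\|^2\le\mu L$ give $\mathbb EW_n=0$, $\|W_n\|\le\mu L$ and $\mathbb EW_n^2\preceq\mu L\,I_L$. Hence, for each $t$,
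$$\mathbb P(\|M(t)\|\ge s)\le2L\exp(-Ns^2/(3\mu L)).$$
Take a union bound over $7f_c$ equally spaced points. If $\|M\|\le s$ at all of them, Bernstein's polynomial inequality gives $\eta\le s+\frac{2\pi f_c}{14f_c}\eta$. Therefore $\eta\le2s$. $\blacksquare$

### 4.4. Completing the proof

Take $s=1/(4A_0^2K)$ and $C=144A_0^4$. Under (2) we have $L\le f_c$, and the failure probability in Lemma 3 is at most $14f_c^2(\delta/f_c)^6\le\delta$. The event in that lemma depends only on the $b_n$. Assume that it occurs.

Since $Z^\star$ is feasible for (1), the error $H=\hat Z-Z^\star$ satisfies $\|\mathcal X(H)\|\le2\epsilon$, and
$$\sum_j\|\hat d_j\|=\|\hat Z\|_{\mathcal A}\le\|Z^\star\|_{\mathcal A}\le\sum_k|\tilde a_k| .$$
Lemmas 3 and 2 now give
$$\|H\|_{\mathrm F}^2\le\|\mathcal X(H)\|^2+2s\|H\|_{\mathcal A}^2\le4\epsilon^2+\tfrac12\|H\|_{\mathrm F}^2 .$$
So $\|H\|_{\mathrm F}\le3\epsilon$, and Lemma 2 gives (3) with $C'=3A_0$. $\blacksquare$

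## 5. Dependence on the Number of Spikes

In this section $L=1$ and $b_n=h=1$, so $\mu=1$ and $\mathcal X$ is the identity. For fixed $K$ and $\delta=1/(2K)$, the sampling condition of [1] holds for all large $f_c$. The examples below are deterministic, so they contradict the claimed probability $1-K\delta$.

**Proposition 1.** *In this setting there are instances with $\Delta\ge2/f_c$ and $\|w\|\le\epsilon$, $\epsilon>0$, whose solution and atomic decomposition are unique, such that:*

1. *For every $K$ and all large $f_c$, the third quantity in (4) can be at least $\sqrt K\epsilon/(4A)$.*
2. *For every $M>0$ there is $K$ such that, for all large $f_c$, the first quantity in (4) can exceed $M\epsilon$ at some spike. The same is true of the second quantity.*

Both parts use the following way to prescribe the solution of (1).

**Lemma 4.** *Let $P\in\mathcal P$ have coefficient vector $p=Y_P\neq0$, with $|P|\le1$ and $|P|\not\equiv1$. Let $\hat Z=\sum_j\hat d_jc(\hat\tau_j)$ with $P(\hat x_j)=\hat d_j/|\hat d_j|$, and put $H=\hat Z-Z^\star$. Suppose that $\epsilon>0$ and*
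$$\|H\|^2\le-2\epsilon\operatorname{Re}\langle H,p\rangle/\|p\| .\tag{11}$$
*Then $w=H+\epsilon p/\|p\|$ has norm at most $\epsilon$. For this noise, $\hat Z$ is the only solution of (1), and the given sum is its only atomic decomposition.*

*Proof.* Condition (11) is equivalent to $\|w\|\le\epsilon$. Since $y=\hat Z+\epsilon p/\|p\|$, every feasible $Z$ satisfies
$$\|Z\|_{\mathcal A}\ge\operatorname{Re}\langle Z,p\rangle\ge\operatorname{Re}\langle y,p\rangle-\epsilon\|p\|=\sum_j|\hat d_j| .$$
The second inequality is strict unless $Z=\hat Z$. Every atomic decomposition of $\hat Z$ is therefore supported where $|P|=1$. There are at most $2f_c$ such points, since each is a double zero of $1-|P|^2$. The corresponding vectors $c(\tau)$ are linearly independent. $\blacksquare$

### 5.1. Spurious spikes

To prove part 1, let $N\ge10K$ and $\tau_k=5k/N$ for $1\le k\le2K$. These points are $2/f_c$-separated, and the $c(\tau_k)$ are orthonormal. Apply Lemma 1 at all $2K$ points, with values $1$ and derivatives $0$. Take
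$$Z^\star=3\sum_{k\le K}c(\tau_k),\qquad\hat Z=\sum_{k\le2K}c(\tau_k).$$
Then $\|H\|^2=5K$ and $\langle H,p\rangle=-K$. So (11) holds with $\epsilon=\frac52\|p\|\le4A\sqrt K$, while the mass of $\hat Z$ in $T_{\rm far}$ is $K$. $\blacksquare$

### 5.2. Errors at a single spike

Part 2 uses a cluster of spikes at spacing exactly $2/f_c$. It is modeled on the endpoint failure of Kadec's $1/4$ theorem [12].

**Step 1: a density statement.** Call a finitely supported complex measure $\sigma$ on $\mathbb R$ *admissible* if its masses outside $4\mathbb Z$ are positive. We claim that the transforms $\hat\sigma(\xi)=\int e^{-i2\pi\xi x}d\sigma(x)$ of admissible measures are dense in $L^2[0,1]$.

These transforms form a convex cone. If it is not dense, the separation theorem gives a nonzero $\psi\in L^2[0,1]$ such that $R(x)=\int_0^1\psi(\xi)e^{i2\pi\xi x}d\xi$ vanishes on $4\mathbb Z$ and $u=\operatorname{Re}R$ is nonnegative on $\mathbb R$. Then $u'$ also vanishes on $4\mathbb Z$.

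The transform $\hat u$ is supported in $[-1,1]$ and equals $\psi/2$ on $(0,1)$. For $0<\xi<\frac14$ and $-4\le l\le3$, write $\hat u_l=\hat u(\xi+l/4)$. The vanishing of $R$, $R^*$ and $u'$ on $4\mathbb Z$ gives, almost everywhere,
$$\sum_{l\ge0}\hat u_l=\sum_{l<0}\hat u_l=\sum_l(\xi+l/4)\,\hat u_l=0 .$$
Consequently $\sum_{l=0}^3l\,(\hat u_l+\hat u_{l-4})=0$. Substitute the $L^2$ Fourier series $\hat u_l+\hat u_{l-4}=\sum_nu(n)e^{-i2\pi n(\xi+l/4)}$. We obtain $\sum_nz_ne^{-i2\pi n\xi}=0$ on $(0,\frac14)$, where
$$z_n=0,\quad(1-i)u(n),\quad u(n),\quad(1+i)u(n)\qquad\text{for }n\equiv0,1,2,3\pmod4 .$$

Let $\kappa(x)=\big(\sin(\pi x/4)/(\pi x/4)\big)^2$, whose spectrum is $[-\frac14,\frac14]$. Then $\Phi(x)=\sum_nz_n\kappa(x-n)$ lies in $L^2$ and has spectrum in $[-\frac14,0]$. So the Fourier transform of $\Phi^2$ vanishes on $[0,\infty)$, and in particular $\int\Phi^2=0$.

On the other hand, $\Phi$ takes values in the sector $|\arg z|\le\pi/4$, so $\operatorname{Re}\Phi^2\ge0$. Hence $i\Phi^2$ is a real function with one-sided spectrum, which forces $\Phi=0$. Taking real parts gives $u(n)=0$ for all integers $n$, and then $u'(n)=0$ because $u\ge0$. Thus, almost everywhere on $(0,1)$,
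$$\hat u(\xi)+\hat u(\xi-1)=0=\xi\hat u(\xi)+(\xi-1)\hat u(\xi-1).$$
This gives $\psi=0$, a contradiction.

**Step 2: the signal and its estimate.** Fix $\theta>0$ and let $r_0=0.3298$. Approximate the transform of minus a unit mass at $r_0$, and then add that unit mass. This gives an admissible $\sigma$ with $\sigma(\{r_0\})\ge1$ and $\|\hat\sigma\|_{L^2[0,1]}<\theta$. After a small perturbation, $\sigma(\{0\})\ne0$. Choose $0<\gamma<\frac12$ so small that the same strict bound holds on $[-\gamma/2,1-\gamma/2]$.

Let $S=\operatorname{supp}\sigma\setminus4\mathbb Z$, and fix an integer $J\ge12|S|/\gamma$. From now on $f_c$ is sufficiently large. Put
$$m=\lfloor\gamma f_c\rfloor,\qquad\chi(x)=e^{-i\pi(1-m/f_c)x},\qquad\nu=\chi\sigma .$$
By convergence of Riemann sums, $H_0=\int c(x/2f_c)\,d\nu(x)$ has norm less than $\theta$.

Let $\hat Z$ be the part of $H_0$ coming from $S$. The true signal has coefficient $-\nu(\{\lambda\})$ at each $\lambda\in4\mathbb Z\cap\operatorname{supp}\sigma$. It also has $J$ further spikes, each with coefficient $4A\theta/\sqrt J$. The $k$th of these is at a multiple $\tau_k'$ of $1/(f_c-m)$ closest to $k/(J+1)$. Then $\Delta\ge2/f_c$, the number $K$ does not depend on $f_c$, and
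$$H=H_0-\frac{4A\theta}{\sqrt J}\sum_{k=1}^Jc(\tau_k').$$
The $c(\tau_k')$ are asymptotically orthonormal, so $\|H\|\le(1+8A)\theta$.

**Step 3: the polynomial.** As in MUSIC, let $g(\tau)$ be the squared norm of the projection of $(m+1)^{-1/2}(e^{-i2\pi n\tau})_{n=0}^m$ onto the span of these vectors at the points of $S$. Then $g$ has degree at most $m$, satisfies $0\le g\le1$, and equals $1$ on $S$. Moreover,
$$N\int_0^1g^2\,d\tau\le\frac{N|S|}{m+1}\le\frac{3|S|}\gamma\le\frac J4 .$$
Let $Q$ be given by Lemma 1 at cut-off $f_c-m$, with values $1$ and derivatives $0$ at the $\tau_k'$. Then $N\int_0^1|Q|^2d\tau\le2A^2J$.

The polynomial $P=g\chi+(1-g)Q$ lies in $\mathcal P$ and satisfies $|P|\le1$. It equals $\chi$ on $S$ and equals $1$ at each $\tau_k'$. Also $\|p\|\le2A\sqrt J<\sqrt N$, so $|P|\not\equiv1$. Finally,
$$\operatorname{Re}\langle H,p\rangle\le\theta\|p\|-4A\theta\sqrt J\le-\theta\|p\| .$$
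So Lemma 4 applies with $\epsilon=\frac12(1+8A)^2\theta$.

At the true spike at $0$, the second quantity in (4) is at least $r_0^2/4$, and the first equals $|\nu([-r_0,r_0])|$. Now move a unit mass of $\sigma$ from $r_0$ slightly to the right. This preserves the strict bounds in Step 2, so the construction applies to both measures with a common $\gamma$ and $J$. The move changes $\nu([-r_0,r_0])$ by a number of modulus $1$. For one of the two measures, the first quantity is therefore at least $1/2$. Since $\theta$ is arbitrary, part 2 follows. $\blacksquare$

## 6. Conclusions

For spikes separated by $2/f_c$ and an isotropic, incoherent random subspace satisfying (2), the stability of AtomicLift follows from one interpolation lemma and one concentration estimate. The factor $\sqrt K$ is optimal for the mass of spurious spikes. For the two errors at a single spike, we have shown that some growth with $K$ is necessary, but we have not determined its rate.
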